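# Optimal concentration of empirical entropy and transfer entropy under coupling from the past alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the deviations of plug-in estimators from the entropy rate and the transfer entropy rate of a finite-alphabet chain with unbounded memory. The only hypothesis is a coupling-from-the-past construction whose coalescence time $\theta$ is almost surely finite. If $\mathbb E[\sqrt\theta\log(1+\theta)]<\infty$, the tails are of order $\exp(-cn\xi^2)$. The previous bound, $\exp(-cn\xi^2/\log^4n)$, required $\mathbb E\theta<\infty$, uniform non-nullness and exponential $\beta$-mixing. We also extend the admissible block lengths to the entropy threshold. The exponent, the moment condition and the threshold are all optimal.

## 1. Introduction

Transfer entropy (Schreiber, 2000) records how much the history of one process improves the prediction of another. Its rate is a difference of two conditional entropy rates. It is usually estimated by inserting into the definition the frequencies of blocks of length $k$ in a sample of size $n$.

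Santana and Ferreira (2026) studied these estimators for chains whose $g$-function may be discontinuous. They assume (I) uniform non-nullness, (II) coupling from the past (CFTP) with $\mathbb E\theta<\infty$, and (III) exponential $\beta$-mixing. On an alphabet of size $A$, they take $k\to\infty$ with $k\le\kappa\log n$ and $\kappa\log A<1$. Their Theorems 2 and 4 bound the probability of an error larger than $\xi+o(1)$ by
$$4\exp\Big\{-\frac{c\,n\xi^2}{\kappa^2(1+\mathbb E\theta)^2\log^4n}\Big\}.$$
They propose weakening (I) and (III) as a direction for further work.

We improve these two theorems in four ways (Theorems 1–3).

1. Assumptions (I) and (III) are removed.
2. The factor $\log^4n$ is removed.
3. The condition $\mathbb E\theta<\infty$ is relaxed to $\mathbb E[\sqrt\theta\log(1+\theta)]<\infty$. With no moment at all, an explicit exponential bound remains.
4. The condition $\kappa\log A<1$ is relaxed to $\kappa h(\boldsymbol Z)<1$, where $h(\boldsymbol Z)$ is the entropy rate of the observed chain.

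The last three improvements are best possible (Theorem 4 and Remark 3). In particular, $\mathbb E\sqrt\theta<\infty$ does not give Gaussian tails for these estimators.

For regular chains, empirical entropies satisfy a central limit theorem (Gabrielli et al., 2003), large deviation principles (Chazottes and Gabrielli, 2005) and concentration bounds (Chazottes and Maldonado, 2011; Chazottes et al., 2023). Bounded-differences inequalities for CFTP processes with $\mathbb E\theta<\infty$ are due to Gallo and Takahashi (2014) and Chazottes et al. (2026). Applying such an inequality with the oscillation bound $O(k\log n/n)$ is what produces the factor $\log^4n$. Marton and Shields (1994a) proved that finitary codings have exponential rates in the entropy theorem, so for the entropy rate our Corollary 1 is close to their work. What is new here is the size of the exponent. The threshold $\log n/h$ appears in Marton and Shields (1994b). Harvey and Peres (2011) related square-root moments of coding lengths to fluctuations of information, for codes between i.i.d. processes. For directed information, Kontoyiannis and Skoularidou (2016) treat the plug-in estimator in the Markov case.

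Our proof places the estimator between two log-likelihoods. Han et al. (2018) used such a comparison, through a universal code, to bound the bias for Markov chains. Under our hypothesis a log-likelihood need not be Lipschitz, or even finite. We regularize it by noise, a device used by Polyanskiy and Wu (2016), and decompose it over dyadic scales, as Peligrad et al. (2007) do for partial sums. The main point is to let the noise level decrease with the scale. The regularization also respects the order of time, which lets us treat transfer entropy.

Section 2 fixes the setting and Section 3 states the concentration results. Section 4 discusses their optimality. Section 5 contains the proofs, and Section 6 lists what remains open.

## 2. Notations, definitions and preliminary notions

### 2.1. Notations

The alphabet is a finite set $\mathcal Z=\mathcal X\times\mathcal Y$ with $|\mathcal Y|\ge2$, and $A:=|\mathcal Z|$. The set $\mathcal X$ may be a singleton, which is the case of a single chain. We write $z_i^j=(z_i,\dots,z_j)$ and $z_t=(x_t,y_t)$. Intervals are intervals of integers. The Lipschitz property of functions of words refers to the Hamming distance $d$. Logarithms are natural, and $h_{\rm b}$ is the binary entropy. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

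### 2.2. Chains with unbounded memory

Let $\boldsymbol Z=\{(X_t,Y_t):t\in\mathbb Z\}$ be a stationary chain with law $\mu$.

**Assumption (C).** There are an i.i.d. sequence $(U_t)_{t\in\mathbb Z}$ and measurable maps $\Phi,\Theta$ such that $Z_t=\Phi(U_t,U_{t-1},\dots)$ and $\theta_t:=\Theta(U_t,U_{t-1},\dots)\in\{0,1,\dots,\infty\}$ is almost surely finite. For each $j\ge0$, the event $\{\theta_t\le j\}$, and the value of $Z_t$ on that event, are determined by $U_{t-j}^t$. We put $\theta:=\theta_0$.

Every $g$-function with a coalescent CFTP construction satisfies (C), with $\theta$ the backward coalescence time. Thus (C) follows from (II) even when the integrability requirement in (II) is dropped. If $\boldsymbol Z$ satisfies (C), so does its marginal $\boldsymbol Y$, with the same $\theta$.

The law of $\theta$ enters our bounds through three functions of $s>0$:
$$p(s):=\mathbb E\min\Big\{\frac{1+\theta}s,1\Big\},\qquad \eta(s):=p(s)\log\frac{eA}{p(s)},\qquad \delta(s):=\sum_{j\ge0}2^{-j/2}\eta(2^{-j}s).$$
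Each of them is non-increasing, tends to $0$ at infinity, and becomes non-decreasing when multiplied by $s$. For $\eta$ this uses that $u\log(eA/u)$ increases on $(0,1]$. We also have
$$p\le\eta\le\delta,\qquad \delta(s/2)\le\sqrt2\,\delta(s),\qquad sp(s)\ge1\ \ (s\ge1),\qquad \eta(s)=\log(eA)\ \ (s\le1).$$
These facts are used without further mention. Finally, let
$$K:=\mathbb E\big[\sqrt{1+\theta}\,\log\big(eA(1+\theta)\big)\big]\in[1,\infty].$$

**Example 1.** This chain uses majorities over widely separated scales, an idea of Bramson and Kalikow (1993). Fix odd integers $L_j\ge j+4$ and numbers $q_j\in(0,1/2]$, for $j\ge1$. Let $Y_t=(R_t,S_t,E_t)\in\{0,1\}\times\{-1,1\}\times\{0,1\}$.

Given the past, let $j:=\inf\{i\ge1:R_{-i}=1\}$. The $g$-function draws $R_0,S_0,E_0$ independently. The first two are uniform, and $E_0=1$ with probability
$$q_j\,\mathbf 1\{S_{-L_j}+\dots+S_{-1}>0\},$$
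read as $0$ if $j=\infty$.

Let $U_t$ consist of $R_t$, $S_t$ and a uniform variable used to draw $E_t$. Then (C) holds with $\theta=j$ if the uniform variable at time $0$ exceeds $q_j$, and $\theta=L_j$ otherwise. Hence, for every $\Psi\ge0$,
$$\mathbb E\Psi(\theta)\le\sum_{j\ge1}2^{-j}\big(\Psi(j)+q_j\Psi(L_j)\big).\tag{2.1}$$

### 2.3. Entropy-based quantities and transfer entropy

Set
$$h_k:=H(Y_0\mid Z_{-k+1}^{-1}),\qquad h:=\lim_{k\to\infty}h_k,\qquad \gamma_k:=h_k-h\downarrow0.$$
If $\mathcal X$ is a singleton, $h$ is the entropy rate $h(\boldsymbol Y)$. In general, the transfer entropy rate is $T(\boldsymbol X\to\boldsymbol Y):=h(\boldsymbol Y)-h$. We write $\gamma_k^Y:=H(Y_0\mid Y_{-k+1}^{-1})-h(\boldsymbol Y)$. With $h(\boldsymbol Z)$ the entropy rate of the pair, we put
$$\tau_m(\sigma):=\mathbb E\Big(-\frac1m\log\mu([Z_1^m])-h(\boldsymbol Z)-\sigma\Big)_+,\qquad\sigma>0.$$

### 2.4. Plug-in estimators

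Extend the sample $Z_1^n$ periodically and shift it by a uniformly chosen amount. This defines a stationary empirical law. Let $\widehat H_n^k$ be the value of $H(Y_0\mid Z_{-k+1}^{-1})$ under this law. It lies in $[0,\log A]$ and is non-increasing in $k$.

Let $\widehat H_n^{k,Y}$ be the same quantity computed from $Y_1^n$ alone, and let $\widehat T_n^k:=\widehat H_n^{k,Y}-\widehat H_n^k$. These are the estimators of Santana and Ferreira (2026).

## 3. Main results

We start with a finite-sample bound. Taking $\mathcal X$ to be a singleton gives the statement for the entropy rate.

**Theorem 1.** *Assume (C). For all integers $2\le k\le n$ and $1\le\ell\le k$, and every $x>0$,*
$$\mathbb P\Big(\widehat H_n^k-h>\gamma_{k-\ell+1}+\frac{k\log(nA)}n+C\frac k\ell\,\delta(n/x)\Big)\le3e^{-x},\tag{3.1}$$
$$\mathbb P\Big(h-\widehat H_n^k>\frac{A^k\log(n+1)+k\log A}n+C\delta(n/x)\Big)\le3e^{-x}.\tag{3.2}$$
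*Moreover, for every $\sigma\in(0,1]$,*
$$\mathbb P\Big(h-\widehat H_n^k>\frac{Ae^{k(h(\boldsymbol Z)+3\sigma)}\log(n+1)+k\log A}n+\frac{\log A}\sigma\big(\tau_{k-1}(\sigma)+C\delta(n/x)\big)\Big)\le4e^{-x}.\tag{3.3}$$

**Theorem 2.** *Assume (C). Let $k(n)\to\infty$, with $k(n)\le\kappa\log n$ for large $n$ and $\kappa h(\boldsymbol Z)<1$. Then there are constants $\Lambda,\beta>0$ and a deterministic sequence*
$$r_n=\gamma_{\lceil k(n)/2\rceil}+O(e^{-\beta k(n)})\longrightarrow0$$
*such that, for all sufficiently large $n$ and all $x>0$,*
$$\mathbb P\big(|\widehat H_n^{k(n)}-h|>r_n+\Lambda\delta(n/x)\big)\le7e^{-x}.\tag{3.4}$$
*The constant $\Lambda$ is absolute if $\kappa\log A<1$. Otherwise it depends only on $A$, $\kappa$ and $h(\boldsymbol Z)$. For the same $n$, the following hold.*

*(a) If $K<\infty$, then for all $\xi>0$,*
$$\mathbb P\big(|\widehat H_n^{k(n)}-h|>\xi+r_n\big)\le7\exp\Big\{-\frac{c\,n\xi^2}{\Lambda^2K^2}\Big\}.$$

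*(b) If $\mathbb P(\theta\ge t)=O(t^{-\alpha})$ with $0<\alpha<1/2$, there is $c'>0$, independent of $n$, such that for all $\xi\in(0,1]$,*
$$\mathbb P\big(|\widehat H_n^{k(n)}-h|>\xi+r_n\big)\le7\exp\Big\{-c'n\Big(\frac\xi{\log(2/\xi)}\Big)^{1/\alpha}\Big\}.$$

**Remark 1.** The function $\sqrt t\log(eAt)$ is concave on $[1,\infty)$, so
$$K^2\le(1+\mathbb E\theta)\log^2\big(eA(1+\mathbb E\theta)\big).$$
Part (a) therefore applies under (II) alone, and the quadratic dependence on $\mathbb E\theta$ becomes nearly linear.

**Remark 2.** The sequence $r_n$ built in the proofs of Santana and Ferreira contains $\gamma_k$, whereas ours contains $\gamma_{\lceil k/2\rceil}$. Taking $\ell=1$ in (3.1) restores $\gamma_k$, with exponent $cn\xi^2/(kK)^2$. This still gains a factor $\log^2n$.

The same bounds hold for transfer entropy.

**Theorem 3.** *Assume (C), and let $\gamma_k^*:=\max\{\gamma_k,\gamma_k^Y\}$. For all $2\le k\le n$ and $x>0$,*
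$$\mathbb P\Big(|\widehat T_n^k-T(\boldsymbol X\to\boldsymbol Y)|>\gamma^*_{\lceil k/2\rceil}+\frac{A^k\log(n+1)+2k\log(nA)}n+C\delta(n/x)\Big)\le12e^{-x}.$$
*Under the hypotheses of Theorem 2, all its conclusions hold for $|\widehat T_n^{k(n)}-T(\boldsymbol X\to\boldsymbol Y)|$, with $\gamma^*$ in place of $\gamma$ and $14$ in place of $7$.*

**Corollary 1.** *Under the hypotheses of Theorem 2, and with no moment condition, $\widehat H_n^{k(n)}\to h$ and $\widehat T_n^{k(n)}\to T(\boldsymbol X\to\boldsymbol Y)$ almost surely. The probability of an error larger than any fixed $\xi>0$ decays exponentially in $n$.*

## 4. Optimality

Let $k(n)\le n$ be any sequence tending to infinity. For a chain $\boldsymbol Y$, define
$$\mathcal I(\xi):=\limsup_{n\to\infty}-\frac1n\log\mathbb P\big(\widehat H_n^{k(n),Y}<h(\boldsymbol Y)-\xi\big).$$
A Gaussian bound as in Theorem 2(a), with any constants and any $r_n\to0$, forces $\inf_{\xi>0}\mathcal I(\xi)/\xi^2>0$.

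**Theorem 4.**

*(a) For the i.i.d. Bernoulli$(1/4)$ chain, $\mathcal I(\xi)\le6\xi^2$ for $0<\xi<1/4$.*

*(b) Let $\Psi\ge0$ be non-decreasing, with $\Psi(t)=o(\sqrt t\log t)$. Some chain of Example 1 has $\mathbb E\Psi(\theta)<\infty$ and $\mathcal I(\xi_j)/\xi_j^2\to0$ along a sequence $\xi_j\to0$.*

*(c) Let $0<\alpha<1/2$. Some chain of Example 1 has $\mathbb P(\theta\ge t)=O(t^{-\alpha})$ and $\mathcal I(\xi_j)=O\big((\xi_j/\log(2/\xi_j))^{1/\alpha}\big)$ along a sequence $\xi_j\to0$.*

*In each case there is a bivariate chain for which the same statement holds for the transfer entropy estimator.*

**Remark 3.** The sum $\sum_{t\le k}\widehat H_n^{t,Y}$ is the entropy of a law with at most $n$ atoms. Hence $\widehat H_n^{k,Y}\le(\log n)/k$. The estimator is therefore inconsistent whenever $k(n)\ge\kappa\log n$ with $\kappa h(\boldsymbol Y)>1$.

## 5. Proofs

### 5.1. Decoupling and smoothing

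We use the Orlicz norm $\|V\|:=\inf\{s>0:\mathbb Ee^{|V|/s}\le2\}$. Jensen's inequality gives $\mathbb E|V|\le\|V\|$ and $\|V-\mathbb EV\|\le2\|V\|$. It also gives
$$V\ge0,\quad M\ge1,\quad\mathbb Ee^V\le e^M\quad\Longrightarrow\quad\|V\|\le2M.\tag{5.1}$$
If $V_1,\dots,V_N$ are independent with norms at most $s$, then
$$\Big\|\sum_i(V_i-\mathbb EV_i)\Big\|\le6s\sqrt N,\qquad\mathbb E\exp\Big\{\frac1s\sum_i|V_i|\Big\}\le2^N.\tag{5.2}$$
The second bound is immediate. For the first, expanding the exponential gives $\mathbb Ee^{u(V_i-\mathbb EV_i)/(2s)}\le1+u^2$ for $|u|\le1$. With $u=\pm N^{-1/2}$, the centered sum $V$ satisfies $\mathbb Ee^{|V|/(2s\sqrt N)}\le2e<2^3$. Jensen's inequality concludes.

For an interval $I=[u+1,u+L]$, let
$$B_I:=\{t\in I:\theta_t\ge t-u\},\qquad b_I:=|B_I|.$$
The set $B_I$ depends only on $(U_t)_{t\in I}$. Let $Z^I$ be the word produced on $I$ when $(U_t)_{t\le u}$ is replaced by an independent copy. A fresh copy is used for each $I$.

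The word $Z^I$ has the law of $Z_1^L$. On $I\setminus B_I$ it agrees with $\boldsymbol Z$, and with $Z^{I'}$ for every $I'\supset I$. Objects built from subintervals of disjoint intervals are independent.

**Lemma 1.** *If $|I|=L$, then $\mathbb Eb_I\le Lp(L)$ and $\|b_I\|\le4Lp(L)$.*

*Proof.* Put $M=Lp(L)\ge1$. Then $\mathbb Eb_I=\sum_{j=1}^L\mathbb P(\theta\ge j)\le M$.

Let $u=t_0<t_1<\dots<t_r\le u+L$. If $t_1,\dots,t_r\in B_I$, then all the events $\{\theta_{t_i}\ge t_i-t_{i-1}\}$ occur. They depend on disjoint sets of driving variables, so they are independent. Summing over the $t_i$ gives $\mathbb E\binom{b_I}r\le M^r$. Since $e^{1/(4M)}-1\le1/(2M)$,
$$\mathbb Ee^{b_I/(4M)}=\sum_{r\ge0}\big(e^{1/(4M)}-1\big)^r\,\mathbb E\binom{b_I}r\le2.\qquad\square$$

A *causal likelihood* on $\mathcal Z^m$ is a function $Q(z)=\prod_{t=1}^mq_t(y_t\mid z_1^{t-1})$, where each $q_t(\cdot\mid z_1^{t-1})$ is a probability on $\mathcal Y$. For a random word $W$, let $P_W$ be the causal likelihood formed from its own conditional laws, taken to be uniform on null histories. Successive conditioning gives the standard inequality
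$$\mathbb E\big[Q(W)/P_W(W)\big]\le1.\tag{5.3}$$

For $0<\varepsilon<1$, define
$$Q^\varepsilon(z):=\sum_{z'\in\mathcal Z^m}\varepsilon^{d(z,z')}Q(z'),\qquad w_\varepsilon:=1+(A-1)\varepsilon.$$
The function $Q^\varepsilon$ is positive, at least $Q$, and non-decreasing in $\varepsilon$. By the triangle inequality, $\log Q^\varepsilon$ is $\log(1/\varepsilon)$-Lipschitz.

Identify $\mathcal X$ and $\mathcal Y$ with cyclic groups. Then $Q^\varepsilon(z)=\sum_v\varepsilon^{d(v,0)}Q(z+v)$, and each map $z\mapsto Q(z+v)$ is a causal likelihood. So (5.3) yields
$$\mathbb E\big[Q^\varepsilon(W)/P_W(W)\big]\le w_\varepsilon^m.\tag{5.4}$$
At scale $s$ we use the noise level and Lipschitz constant
$$\varepsilon(s):=\frac{p(s)}{eA},\qquad a(s):=\log\frac1{\varepsilon(s)}=\frac{\eta(s)}{p(s)}\ge1.$$
Note that $w_\varepsilon\le e^{p(s)}$ whenever $\varepsilon\le2\varepsilon(s)$.

**Lemma 2.** *Let $W,W'$ be random words of length $m$, let $Q$ be a causal likelihood, and let $s>0$. There is a random variable $\Gamma$ with $\mathbb Ee^\Gamma\le e^{mp(s)}$ such that*
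$$\log Q(W')\le\log P_W(W)+a(s)\,d(W,W')+\Gamma.$$

*Proof.* With $\varepsilon=\varepsilon(s)$, we have $\log Q(W')\le\log Q^\varepsilon(W)+a(s)d(W,W')$. Take $\Gamma=\log(Q^\varepsilon(W)/P_W(W))$ and use (5.4). $\square$

### 5.2. Fluctuations of the information

Write $P_m:=P_{Z_1^m}$, $J_m:=-\log P_m$ and $J_m^\varepsilon:=-\log P_m^\varepsilon$, with $J_0=J_0^\varepsilon=0$. When no argument is shown, it is $Z_1^m$. Thus $\mathbb EJ_m=h_1+\dots+h_m$. By (5.4),
$$J_m^\varepsilon\le J_m,\qquad\mathbb Ee^{J_m-J_m^\varepsilon}\le e^{mp(s)}\quad\text{if }\varepsilon\le2\varepsilon(s).\tag{5.5}$$

**Lemma 3.** *For every $m\ge1$, we have $0\le\mathbb EJ_m-mh\le2m\eta(m)$ and $\|J_m-mh\|\le Cm\delta(m)$.*

*Proof.* Clearly $\mathbb EJ_m\ge mh$. Cut $[1,Nm]$ into $N$ intervals $I$ of length $m$, and let $W$ be the concatenation of the independent words $Z^I$. Then $-\log P_W(W)=\sum_IJ_m(Z^I)$. Apply Lemma 2 with $W'=Z_1^{Nm}$, $Q=P_{Nm}$ and $s=m$, and take expectations:
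$$N\,\mathbb EJ_m\le\mathbb EJ_{Nm}+Nm\eta(m)+Nmp(m).$$
Dividing by $N$ and letting $N\to\infty$ proves the first claim. It remains to bound $\|J_m-\mathbb EJ_m\|$.

Suppose that an interval $I$ of length $s$ is split into two intervals $I',I''$, and put
$$\Delta_I:=J_{|I|}(Z^I)-J_{|I'|}(Z^{I'})-J_{|I''|}(Z^{I''}).$$
Apply Lemma 2 to the words $Z^I$ and $Z^{I'}Z^{I''}$, in both orders, with $Q=P_{W'}$. This gives
$$|\Delta_I|\le a(s)(b_{I'}+b_{I''})+\max\{0,\Gamma,\Gamma'\}.$$
The exponential of the last term has mean at most $3e^{sp(s)}\le e^{3sp(s)}$. By Lemma 1 and (5.1), $\|\Delta_I\|\le14s\eta(s)$.

Now bisect $[1,m]$ repeatedly, as evenly as possible, down to singletons. Then $J_m(Z^{[1,m]})$ is the sum of all the $\Delta_I$ and of $m$ independent copies of $J_1$.

At depth $j$, at most $2^j$ intervals are split. They are disjoint and have length at most $2m2^{-j}$. By (5.2), their centered contribution has norm at most $Cm2^{-j/2}\eta(2^{-j}m)$. These bounds sum to at most $Cm\delta(m)$.

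Since $\mathbb Ee^{J_1}\le A$, the centered contribution of the singletons has norm at most $C\sqrt m\log(eA)$. The term $j=\lceil\log_2m\rceil$ of $\delta(m)$ shows that this is also at most $Cm\delta(m)$. $\square$

**Lemma 4.** *Let $1\le L\le n$ be integers and let $Q$ be a causal likelihood on $\mathcal Z^n$. Each of the events*
$$\{-\log Q(Z_1^n)<nh-Cn\delta(L)\},\qquad\{J_n>nh+Cn\delta(L)\}$$
*has probability at most $2e^{-n/L}$.*

*Proof.* Cut $[1,n]$ into at most $2n/L$ intervals $I$ of length at most $L$. The variables
$$V_I:=\big|J_{|I|}(Z^I)-|I|h\big|+a(L)b_I$$
are independent. By Lemmas 1 and 3, their norms are at most $v:=CL\delta(L)$.

Apply Lemma 2, with $s=L$, to $Z_1^n$ and the concatenation of the $Z^I$, in both orders. We obtain
$$-\log Q(Z_1^n)\ge nh-\sum_IV_I-\Gamma,\qquad J_n\le nh+\sum_IV_I+\Gamma'.$$
By (5.2) and Markov's inequality, $\mathbb P(\sum_IV_I>3vn/L)\le4^{n/L}e^{-3n/L}\le e^{-n/L}$. Also $\mathbb P(\Gamma>2np(L))\le e^{-np(L)}\le e^{-n/L}$, and the same holds for $\Gamma'$. $\square$

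### 5.3. Sums over short blocks

We now sum smoothed informations over blocks that may be much shorter than $L$. The next lemma will bound the cost of changing the noise level. Its proof is a discrete form of the argument of Khas'minskii (1959).

**Lemma 5.** *Let $s=mN$ and $a\ge1$. Let $\varphi:\mathcal Z^m\to[0,\infty)$ be $a$-Lipschitz, with $\mathbb Ee^{\varphi(Z_1^m)}\le e^{mp(s)}$. Then*
$$\Big\|\sum_{i=1}^N\varphi\big(Z_{(i-1)m+1}^{im}\big)\Big\|\le16\,a\,sp(s).$$

*Proof.* Put $M=sp(s)$ and $\lambda=1/(16aM)$. Let $\varphi_i$ be the $i$-th summand, $g_i=e^{\lambda\varphi_i}-1\ge0$, and $\mathcal F_i=\sigma(U_t:t\le im)$. Then $g_i$ is $\mathcal F_i$-measurable.

Fix $0\le j<N$ and let $I=[jm+1,s]$. For $i>j$, let $\varphi_i'$ be the value of $\varphi$ on the same block of $Z^I$, and let $\nu_i$ be the number of points of $B_I$ in that block. These variables are independent of $\mathcal F_j$, and $\varphi_i\le\varphi_i'+a\nu_i$. Hence
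$$2g_i\le(e^{2\lambda\varphi_i'}-1)+(e^{2\lambda a\nu_i}-1).$$
Jensen's inequality gives $\mathbb Ee^{2\lambda\varphi_i'}\le e^{2\lambda mp(s)}$. The function $e^u-1$ is superadditive on $[0,\infty)$. Using Lemma 1, we get
$$2\sum_{i>j}\mathbb E[g_i\mid\mathcal F_j]\le(e^{2\lambda M}-1)+\big(\mathbb Ee^{b_I/(8M)}-1\big)\le(e^{1/8}-1)+(\sqrt2-1)<1.$$
Successive conditioning now gives $\sum_{i_1<\dots<i_r}\mathbb E[g_{i_1}\cdots g_{i_r}]\le2^{-r}$. Therefore $\mathbb E\prod_i(1+g_i)\le2$, which is the claim. $\square$

**Lemma 6.** *Let $L=m2^r$ and $\varepsilon=\omega\varepsilon(L)$ with $\omega\in[1,2]$. Let $f_1,\dots,f_{2^r}:\mathbb R\to\mathbb R$ be $1$-Lipschitz, and put*
$$F:=\sum_{i=1}^{2^r}f_i\big(J_m^\varepsilon(Z_{(i-1)m+1}^{im})\big).$$
*Then $\|F-\mathbb EF\|\le CL\delta(L)$.*

*Proof.* Bisect $[1,L]$ down to the blocks of length $m$. For each interval $I$ obtained, define $F_I$ as the sum of the terms belonging to $I$, computed from the word $Z^I$ with noise level $\omega\varepsilon(|I|)$. Then $F_{[1,L]}$ has the law of $F$.

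Let $I$ have length $2s$ and halves $I',I''$, and put $\Delta_I=F_I-F_{I'}-F_{I''}$. We pass from $F_I$ to $F_{I'}+F_{I''}$ in two steps. Replacing $Z^I$ by $Z^{I'}Z^{I''}$ changes the sum by at most $a(2s)(b_{I'}+b_{I''})$. Changing the noise level then changes each term by at most the value on its block of
$$\varphi:=J_m^{\omega\varepsilon(2s)}-J_m^{\omega\varepsilon(s)}.$$
This function is $2a(2s)$-Lipschitz and satisfies $0\le\varphi\le J_m-J_m^{\omega\varepsilon(s)}$. By (5.5), Lemma 5 applies on each half. Together with Lemma 1, it gives
$$\|\Delta_I\|\le Ca(2s)\,sp(s)\le C|I|\eta(|I|).$$
By (5.2), the centered sum of the $2^j$ independent variables $\Delta_I$ at depth $j$ has norm at most $CL2^{-j/2}\eta(2^{-j}L)$. These bounds sum to at most $CL\delta(L)$.

If $I$ is the $i$-th block, Lemma 3, (5.5) and (5.1) give $\|F_I-f_i(mh)\|\le Cm\delta(m)$. The centered sum over the $2^r$ blocks therefore has norm at most
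$$C2^{r/2}m\delta(m)=CL2^{-r/2}\delta(2^{-r}L)\le CL\delta(L).\qquad\square$$

**Lemma 7.** *Let $1\le m\le L\le n$ and $n'\le n$ be integers, and let $f$ be $1$-Lipschitz. Put*
$$G:=\frac1m\sum_{i=1}^{n'}f\big(J_m^{\varepsilon(L)}(Z_i^{i+m-1})\big).$$
*Then $\mathbb P(|G-\mathbb EG|>Cn\delta(L))\le e^{-n/L}$.*

*Proof.* Choose $L'=m2^r\in[L,2L)$. Then $\varepsilon(L)/\varepsilon(L')\in[1,2]$.

Write $G=m^{-1}\sum_{u=1}^mG_u$, where $G_u$ collects the terms with $i\equiv u\pmod m$. The blocks in $G_u$ are consecutive and disjoint. Cover them by $\lceil n/L'\rceil\le2n/L$ consecutive intervals $I$ of length $L'$, and attach the zero function to any extra block. Let $F_I$ be the part of $G_u$ belonging to $I$, computed from $Z^I$. Then $\mathbb EG_u=\sum_I\mathbb EF_I$, so
$$|G_u-\mathbb EG_u|\le\sum_I\big(|F_I-\mathbb EF_I|+a(L)b_I\big).$$
The summands are independent. By Lemmas 1 and 6, their norms are at most $v:=CL\delta(L)$. Thus (5.2) gives $\mathbb Ee^{|G_u-\mathbb EG_u|/v}\le4^{n/L}$. By convexity the same bound holds for $G$. Markov's inequality at level $3vn/L$ completes the proof. $\square$

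### 5.4. Proof of Theorem 1

For $x<1$ the right-hand sides exceed $1$. For $x>n$ we have $\delta(n/x)>\log A$, and the events are empty. Otherwise put $L=\lfloor n/x\rfloor$. Then $e^{-n/L}\le e^{-x}$ and $\delta(L)\le\sqrt2\,\delta(n/x)$. Throughout, $\varepsilon=\varepsilon(L)$.

*Proof of (3.1).* The formula $P_t^\varepsilon(z)=\sum_v\varepsilon^{d(v,0)}P_t(z+v)$ shows that $P_t^\varepsilon(z_1^t)$ does not depend on $x_t$. It also shows that its sum over $y_t$ is $w_\varepsilon P_{t-1}^\varepsilon(z_1^{t-1})$. Hence
$$q_t(y_t\mid z_1^{t-1}):=\frac{P_t^\varepsilon(z_1^t)}{w_\varepsilon P_{t-1}^\varepsilon(z_1^{t-1})}$$
is a probability kernel.

By Gibbs' inequality, $n\widehat H_n^t$ is at most the total logarithmic loss of any kernel on the $n$ periodic windows of length $t$. For $t\le k$, use the kernel $(1-1/n)q_t+1/(n|\mathcal Y|)$. The first $n-k+1$ windows lie inside the sample, and each of the other $k-1$ costs at most $\log(nA)$. Since $-n\log(1-1/n)\le\log4\le\log(nA)$, we obtain
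$$n\widehat H_n^t\le\sum_{i=1}^{n-k+1}\big[J_t^\varepsilon(Z_i^{i+t-1})-J_{t-1}^\varepsilon(Z_i^{i+t-2})\big]+np(L)+k\log(nA).$$
Average over $k-\ell<t\le k$ and use $\widehat H_n^k\le\widehat H_n^t$. The sum telescopes:
$$n\widehat H_n^k\le\frac1\ell\sum_{i=1}^{n-k+1}\big[J_k^\varepsilon(Z_i^{i+k-1})-J_{k-\ell}^\varepsilon(Z_i^{i+k-\ell-1})\big]+np(L)+k\log(nA).$$
By (5.5) and Jensen's inequality, each bracket has mean at most $\mathbb EJ_k-\mathbb EJ_{k-\ell}+kp(L)$, which is non-negative.

Suppose that $k\le L$. Apply Lemma 7 with $m=k$ and, if $\ell<k$, with $m=k-\ell$. With probability at least $1-2e^{-n/L}$,
$$\widehat H_n^k\le\frac{\mathbb EJ_k-\mathbb EJ_{k-\ell}}\ell+\frac{k\log(nA)}n+C\frac k\ell\delta(L).\tag{5.6}$$
The first term is at most $h_{k-\ell+1}$, which proves (3.1) in this case. The derivation of (5.6) is also valid for $k=1$.

If $k>L$, use $\widehat H_n^k\le\widehat H_n^L$ and apply (5.6) with both $k$ and $\ell$ replaced by $L$. By Lemma 3 the first term is then at most $h+2\eta(L)$, and (3.1) follows again.

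*Proof of (3.2).* Fix a set $\mathcal G\subset\mathcal Z^{k-1}$ of contexts and define a causal likelihood $Q$ as follows. If $t\ge k$ and $z_{t-k+1}^{t-1}\in\mathcal G$, predict $y_t$ by Laplace's add-one rule, using the earlier occurrences of that context. At all other times predict uniformly.

Suppose that a context in $\mathcal G$ is followed $n_y$ times by the symbol $y$, and let $\nu=\sum_yn_y\ge1$. Its contribution to $Q(Z_1^n)$ is
$$\binom{\nu+|\mathcal Y|-1}{|\mathcal Y|-1}^{-1}\frac{\prod_yn_y!}{\nu!}\ \ge\ (n+1)^{-|\mathcal Y|}\prod_y\Big(\frac{n_y}\nu\Big)^{n_y}.$$
The last product is the maximal likelihood of these symbols. It is therefore at least their likelihood under the periodic empirical kernel. The product of that kernel over all $n$ windows is $e^{-n\widehat H_n^k}$, and each factor is at most $1$. Hence
$$-\log Q(Z_1^n)\le n\widehat H_n^k+|\mathcal G||\mathcal Y|\log(n+1)+(k+N_{\mathcal G})\log A,\tag{5.7}$$
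where $N_{\mathcal G}$ counts the times $t\in[k,n]$ whose context is outside $\mathcal G$. Taking $\mathcal G=\mathcal Z^{k-1}$ and applying Lemma 4 proves (3.2).

*Proof of (3.3).* We may assume $p(L)\le\sigma$, since otherwise the event is empty.

Let $\bar J_l$ and $\bar J_l^\varepsilon$ be the functions of Section 5.2 when the whole symbol $Z_t$ is predicted. That is, $\mathcal Y$ is replaced by $\mathcal Z$ and $\mathcal X$ by a singleton. The lemmas apply to them with $h(\boldsymbol Z)$ in place of $h$. Moreover,
$$\bar J_l(z)=-\log\mu([z]),\qquad\sum_{z\in\mathcal Z^l}e^{-\bar J_l^\varepsilon(z)}=w_\varepsilon^l\le e^{l\sigma}.$$

Put $m=k-1$. Cut words of length $m$, at fixed positions, into $\lceil m/L\rceil$ pieces whose lengths differ by at most one. If $m\le L$ there is a single piece. Otherwise all lengths lie in $[L/2,L]$.

Let $\mathcal G$ be the set of words for which the sum of $\bar J^\varepsilon$ over the pieces is at most $m(h(\boldsymbol Z)+2\sigma)$. The last display gives $|\mathcal G|\le e^{m(h(\boldsymbol Z)+3\sigma)}$.

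Let $f_l(u):=(u-lh(\boldsymbol Z)-l\sigma)_+$. For a word outside $\mathcal G$, the sum of $f_l(\bar J_l^\varepsilon)$ over its pieces is at least $m\sigma$. Consequently,
$$N_{\mathcal G}\le\frac1\sigma\max_lG^{(l)},\qquad G^{(l)}:=\frac1l\sum_{i=1}^nf_l\big(\bar J_l^\varepsilon(Z_i^{i+l-1})\big),$$
where $l$ ranges over the at most two lengths in use.

Since $\bar J_l^\varepsilon\le\bar J_l$, we have $\mathbb EG^{(l)}\le n\tau_l(\sigma)$. If $m\le L$, then $l=k-1$. If $m>L$, Lemma 3 gives $\tau_l(\sigma)\le C\delta(l)\le C\delta(L)$. By Lemma 7, with probability at least $1-2e^{-n/L}$,
$$N_{\mathcal G}\le\frac n\sigma\big(\tau_{k-1}(\sigma)+C\delta(L)\big).$$
Inserting this in (5.7) and applying Lemma 4 proves (3.3). $\square$

### 5.5. Proof of Theorem 2

We first check that $\tau_m(\sigma)$ decays exponentially in $m$. Fix $L$ with $C\delta(L)<\sigma$. For $m\ge L$, Lemma 4 gives $\mathbb P(\bar J_m>m(h(\boldsymbol Z)+\sigma))\le2e^{-m/L}$. By Lemma 3, $\bar J_m/m$ is bounded in $L^2$. The Cauchy–Schwarz inequality yields $\tau_m(\sigma)=O(e^{-m/(2L)})$.

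Apply (3.1) with $\ell=\lfloor k/2\rfloor+1$, so that $k/\ell\le2$ and $k-\ell+1=\lceil k/2\rceil$. If $\kappa\log A<1$, combine it with (3.2). Otherwise combine it with (3.3), choosing $\sigma\in(0,1]$ with $\kappa(h(\boldsymbol Z)+3\sigma)<1$. In both cases the terms with denominator $n$ are bounded by a negative power of $n$. They are thus $O(e^{-\beta k(n)})$ for some $\beta>0$. This proves (3.4).

For (a), note that $\eta(v)\le p(v)\log(eA\max\{v,1\})$. Summing over $v=2^{-j}s$, $j\ge0$, we get
$$\sqrt s\,\delta(s)=\sum_v\sqrt v\,\eta(v)\le\mathbb E\sum_v\sqrt v\,\min\Big\{\frac{1+\theta}v,1\Big\}\log\big(eA\max\{v,1\}\big)\le CK.$$
The last step sums the geometrically decaying terms on each side of $v=1+\theta$. Now take $x=cn\xi^2/(\Lambda K)^2$ in (3.4).

For (b), we have $p(v)=O(v^{-\alpha})$, so $\eta(v)=O(v^{-\alpha}\log(2+v))$ uniformly in $v>0$. Since $\alpha<1/2$, it follows that $\delta(s)=O(s^{-\alpha}\log(2+s))$. Let $s=D(\log(2/\xi)/\xi)^{1/\alpha}$. If the constant $D$ is large enough, then $\Lambda\delta(s)\le\xi$ for all $\xi\in(0,1]$. Take $x=n/s$. $\square$

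### 5.6. Proof of Theorem 3

The marginal $\boldsymbol Y$ satisfies (C) with the same $\theta$. Its alphabet size, its function $\delta$ and its entropy rate are at most those of $\boldsymbol Z$. We have
$$\widehat T_n^k-T(\boldsymbol X\to\boldsymbol Y)=\big(\widehat H_n^{k,Y}-h(\boldsymbol Y)\big)-\big(\widehat H_n^k-h\big).$$
Apply (3.1), with $\ell=\lfloor k/2\rfloor+1$, and (3.2) to both differences. With probability at least $1-12e^{-x}$, they lie in a common interval whose length is at most the stated bound. This proves the first claim.

When $\kappa\log A\ge1$, use (3.3) in place of (3.2), with the same $\sigma$ for both chains. The remaining claims follow as in Section 5.5. $\square$

### 5.7. Proof of Corollary 1

Given $\xi>0$, choose $s$ with $\Lambda\delta(s)<\xi/2$ and take $x=n/s$ in Theorems 2 and 3. For large $n$, an error larger than $\xi$ has probability at most $14e^{-n/s}$. The Borel–Cantelli lemma concludes. $\square$

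### 5.8. Proof of Theorem 4

We use a change of measure. Give $U_0$ a new law, with relative entropy $D$ with respect to the original one, under which $\theta$ is still finite. Let $h'$ be the entropy rate of the resulting chain. We claim that
$$h'<h(\boldsymbol Y)-\xi\quad\Longrightarrow\quad\mathcal I(\xi)\le D.\tag{5.8}$$

Let $\mathbb P_n$ use the new law for $U_1,\dots,U_n$ and the original law elsewhere. A sample under $\mathbb P_n$ can be coupled with a sample of the new stationary chain so that they differ only on $B_{[1,n]}$. This set has expected size $o(n)$. By the ergodic theorem, for fixed $k$, $\widehat H_n^{k,Y}$ converges in $\mathbb P_n$-probability to the corresponding conditional entropy of the new chain.

By monotonicity in $k$, the event $\mathcal E_n=\{\widehat H_n^{k(n),Y}<h(\boldsymbol Y)-\xi\}$ then satisfies $\mathbb P_n(\mathcal E_n)\to1$. The data-processing inequality gives $nD\ge-\mathbb P_n(\mathcal E_n)\log\mathbb P(\mathcal E_n)-\log2$, and (5.8) follows.

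(a) Take $U_t=Y_t$ and use the new law Bernoulli$(1/4-\xi)$. Concavity gives $h'\le h(\boldsymbol Y)-\xi\log3$. The $\chi^2$ bound on relative entropy gives $D\le16\xi^2/3$.

For (b) and (c), consider Example 1 with the $S_t$ i.i.d. but possibly biased. Its entropy rate is
$$\log2+H(S_0)+\sum_{i\ge1}2^{-i}h_{\rm b}(q_i)\,\mathbb P(S_1+\dots+S_{L_i}>0).$$
In the unbiased case all these probabilities equal $1/2$.

Fix $j$ and give $S_0$ the mean $-2/\sqrt{L_j}$. This does not change the law of $\theta$, and $D\le4/L_j$. No term in the display increases. By Hoeffding's inequality, the $j$-th probability drops to at most $e^{-2}<1/4$. So (5.8) gives
$$\mathcal I(\xi_j)\le4/L_j,\qquad\xi_j:=2^{-j-3}h_{\rm b}(q_j)\longrightarrow0.\tag{5.9}$$

(b) Choose $L_j$ so large that $\log L_j\ge4^j$ and $\Psi(L_j)\le4^{-j}\sqrt{L_j}\log L_j$. Put
$$q_j:=\frac{4^j}{\sqrt{L_j}\log L_j}\le L_j^{-1/2}.$$
Then $q_j\Psi(L_j)\le1$, so $\mathbb E\Psi(\theta)<\infty$ by (2.1). Also $\xi_j\ge2^{-j-3}q_j\log(1/q_j)\ge2^{j-4}L_j^{-1/2}$. By (5.9), $\mathcal I(\xi_j)/\xi_j^2\le4^{5-j}$.

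(c) Choose $L_{j+1}\ge2L_j$ with $L_j^{\alpha/2}\ge2^j$, and put $q_j:=2^jL_j^{-\alpha}$. By (2.1),
$$\mathbb P(\theta\ge t)\le2^{1-t}+\sum_{j:L_j\ge t}L_j^{-\alpha}=O(t^{-\alpha}).$$
Since $L_j^{-\alpha}\le q_j\le L_j^{-\alpha/2}$, we have $\xi_j\asymp L_j^{-\alpha}\log L_j$. Hence $1/L_j\asymp(\xi_j/\log(2/\xi_j))^{1/\alpha}$, and (5.9) gives the claim.

For transfer entropy, take $Y_t$ as the source and $Y_{t-1}$ as the target. The transfer entropy rate is then $h(\boldsymbol Y)$. Its estimator is at most the entropy estimator of the target, which has the law of $\widehat H_n^{k,Y}$. The lower bounds on deviation probabilities therefore carry over. The pair satisfies (C) with coalescence time $\max\{\theta_0,1+\theta_{-1}\}$. This preserves the tail condition in (c), and in (b) it suffices to run the construction with $\Psi(\cdot+1)$. $\square$

## 6. Final remarks

Coalescence alone yields exponential concentration of both estimators around their targets, and $\sqrt\theta\log\theta$ is the critical moment for Gaussian tails. We have not tried to optimize the absolute constants.

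Two questions remain. First, integrating Theorem 2(a) gives a Gaussian bound around the expectation for deviations beyond $2r_n$. We do not improve Theorems 1 and 3 of Santana and Ferreira (2026) for smaller deviations, or for block lengths beyond the entropy threshold. Second, the chains of Example 1 are not uniformly non-null. We do not know whether non-nullness would allow the logarithm in the moment condition to be dropped.
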